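# Provable Risk-Sensitive Distributional Reinforcement Learning without Augmented Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies for a static risk measure depend on the reward collected so far. Model-free guarantees with general function approximation therefore assume Bellman completeness on the reward-augmented Markov decision process (MDP). We show that ordinary return distributions, as modelled in risk-neutral distributional reinforcement learning, are enough. In every MDP, the augmented value functions are uniformly close to signed sums of expected utilities of *Markov* policies. The total weight does not depend on the numbers of states and actions.

Given a parametric class on the original state-action pairs that is complete for Markov policies, and bounded coverability of the original MDP, we obtain sublinear regret against all history-dependent policies. The regret is $\widetilde O(\sqrt K)$ for every Lipschitz risk measure when rewards lie on a grid. It is $\widetilde O(K^{7/8})$ for Wasserstein-Lipschitz risk measures with real rewards. A lower bound shows that the weight must be exponential in the grid size, and that metric entropy at polynomial scales cannot replace the parametric assumption.

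## 1 Introduction

Distributional reinforcement learning (DisRL) models the law $Z(s,a)$ of the future reward [2]. Risk-sensitive control is one of its main motivations. However, an optimal policy for a static risk measure, such as conditional value-at-risk (CVaR), also depends on the accumulated reward $y$.

Chen, Zhang, Wang and Huang [1] handle this by working in the augmented MDP with state $(s,y)$. Their model-free bounds for Lipschitz risk measures (LRM) need a class on $(s,y,a)$ that is closed under backups of reward-dependent policies. They also need a policy class with a small cover, and an eluder-type dimension of the augmented problem. This leaves a basic question:

> *Does a representation of ordinary return distributions suffice to learn risk-optimal, history-dependent behaviour?*

There is reason for doubt. A Markov policy never looks at $y$, so its return reveals the joint law of $(s,y)$ only after convolution with the future rewards. We show that this convolution can be undone at polynomial statistical cost.

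**Challenges.** (i) The convolution kernel varies with the state, can vanish, and can be exponentially ill-conditioned. (ii) Inverting it at each step produces exponentially many terms with exponentially large weights. Generic bounds for convex hulls then give exponential sample sizes.

**Technical Contribution.** Our results are as follows; Table 1 compares the assumptions.

**(i)** Markov policies approximately span the augmented value functions in every MDP (Theorem 5.1). The proof divides by action gaps in a ring of moment polynomials and encodes the quotient in the randomization of Markov policies.

**(ii)** If the Markov return moments lie in a parametric class, however nonlinear, their linear span is low-dimensional (Lemma 5.2). The large weights then enter only through their logarithm. This gives our regret bound (Theorem 6.1), which assumes no augmented class, policy class or augmented complexity measure.

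**(iii)** The exponential weight is necessary, even for CVaR with horizon five (Theorem 7.1).

| Work | Objective | Class defined on | Closed under |
|---|---|---|---|
| [3] | mean | $(s,a)$ | Markov backups |
| [1], model-free | LRM, given a policy class | $(s,y,a)$ | reward-dependent backups |
| [5], model-free | optimized certainty equivalents, discrete returns | $(s,y,a)$ | augmented greedy backups |
| Theorem 6.1 | any LRM on a grid; Wasserstein-Lipschitz otherwise | $(s,a)$ | Markov backups |

*Table 1: Representation assumptions with general function approximation.*

## 2 Related Works

**Risk-sensitive RL.** State augmentation [6] underlies the results for tabular MDPs [7], low-rank MDPs with a model class [8], and offline linear MDPs [9]. The closest works are [1] and [5]. Both assume completeness in the augmented MDP for their general value-based algorithms. We know of no earlier guarantee for general static risk from an unaugmented general function class.

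**DisRL.** Distributional completeness for Markov policies is used in [3] to optimize the mean. Moments obey a closed Bellman equation [10], and [4] assumes completeness for finitely many of them. Distributional model equivalence [11] studies planning with learned models.

**Ideas used.** Weisz, György and Szepesvári [12] skip states with small action gaps. They also randomize one decision to realize scalar functions dominated by those gaps. We use both ideas; the new step is recovering dependence on $y$, which the policies cannot observe. That all-policy completeness of a linear class forces linear transitions appears in [13]. Our learning step adapts the optimism of [1], the squared-loss test of [14], the coverability analysis of [15], and Scheffé-type pairwise comparisons [17].

## 3 Notations

We write $\mu(u)=\int u\,d\mu$. Distances between real functions are in the supremum norm. For a decision rule $\pi$, let $f(s,y,\pi)=\sum_a\pi(a|s,y)f(s,y,a)$, and let $f(s,y,\star)=\max_af(s,y,a)$. The symbol $\widetilde O$ hides logarithms of all parameters, including $1/\delta$.

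## 4 Problem Formulation

**Episodic MDP.** The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite, and the initial state $s_1$ is fixed. Fix an action $a_0$. At step $h\le H$, the pair $(r_h,s_{h+1})$ has an unknown joint law given $(s_h,a_h)$. We scale rewards so that $r_h\in[0,1/H]$, and put $y_h=\sum_{t<h}r_t$.

A policy may use the whole history and may randomize, including at the start of the episode. Its return law is $\mu^\pi$. A *Markov* policy $\sigma$ uses only $(h,s_h)$, and $Z_h^\sigma(s,a)$ is its reward-to-go. An *augmented* policy uses $(h,s_h,y_h)$.

**Risk Measures.** We treat two cases together.

- **(G)** Rewards are multiples of $1/M$, where $M\ge H$. Let $\mathcal Y_h$ be the multiples of $1/M$ in $[0,(h-1)/H]$. Let $\mathcal U$ be all functions $\mathcal Y_{H+1}\to[0,1]$.
- **(R)** Rewards are real. Let $\mathcal Y_h=[0,(h-1)/H]$, and let $\mathcal U$ be the 1-Lipschitz functions $[0,1]\to[0,1]$. Here $M$ is a multiple of $H$ chosen by the learner.

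The known risk measure $\rho$ satisfies
$$|\rho(\mu)-\rho(\nu)|\le L\operatorname{dist}(\mu,\nu),\qquad \operatorname{dist}(\mu,\nu)=\max_{u\in\mathcal U}|\mu(u)-\nu(u)|.$$
In (G) this distance is total variation, so every LRM of [1] qualifies. In (R) it is the Wasserstein-1 distance, which covers CVaR, entropic risk and spectral risks with bounded spectrum. The regret over $K$ episodes is
$$\operatorname{Regret}(K)=\sum_{k=1}^K\Big(\sup_\pi\rho(\mu^\pi)-\rho(\mu^{\pi^k})\Big),$$
where the supremum is over all policies.

**Coverability.** Let $c_h(s,a)=\sup_\pi\mathbb P^\pi(s_h=s,a_h=a)$. Markov policies give the same supremum. The coverability of the original MDP [15] is $C=\max_h\sum_{s,a}c_h(s,a)$.

**Function Approximation.** The learner has classes $\mathcal Z_h$ of maps from $\mathcal S\times\mathcal A$ to laws on $[0,1]$, with $\mathcal Z_{H+1}=\{\delta_0\}$. For a Markov rule $\sigma$, let $T_h^\sigma Z(s,a)$ be the law of $r_h+Z(s_{h+1},a')$ given $(s,a)$, where $a'\sim\sigma(s_{h+1})$.

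**Assumption 4.1 (order $N$).** Measure the distance between two maps by the largest difference of their first $N$ moments over all $(s,a)$, and identify maps at distance zero. Then:

1. $T_h^\sigma\mathcal Z_{h+1}\subseteq\mathcal Z_h$ for every Markov rule $\sigma$.
2. For an integer $D\ge1$ and all $\epsilon\in(0,1]$, each $\mathcal Z_h$ is covered by $(e/\epsilon)^D$ balls of radius $\epsilon$.

A distributionally complete class with this covering bound in Kolmogorov distance satisfies the assumption at every order, with the same $D$. If the law of $(r_h,s_{h+1})$ is linear in $d$ known features, one can take $D=O(dN)$.

## 5 Markov Policies Span the Augmented Value Functions

Define $\mathcal P_hV(s,y,a)=\mathbb E[V(s_{h+1},y+r_h)\mid s_h=s,a_h=a]$. For an augmented policy $\pi$, or for $\pi=\star$, put
$$Q_{H+1}^{\pi,u}=u,\qquad Q_h^{\pi,u}=\mathcal P_h\big[Q_{h+1}^{\pi,u}(\cdot,\cdot,\pi_{h+1})\big].$$
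Functions at step $H+1$ depend on $y$ only. By dynamic programming, $Q_1^{\star,u}(s_1,0,\star)=\sup_\pi\mu^\pi(u)$.

In (G), every augmented policy and every $[0,1]$-valued function is *admissible*. In (R), we also require the policy to be $M$-Lipschitz in $y$ in total variation, and the function to be $HM$-Lipschitz in $y$. Averaging over an admissible rule increases a Lipschitz constant by at most $M$, while $\mathcal P_h$ and maxima do not increase it. Hence $Q_h^{\pi,u}$ is admissible when $\pi$ is admissible or $\star$.

Fix $\eta\in(0,1]$ and an integer $n\ge\log_2(1/\eta)$, with $n\ge M$ in (G) and $n\ge9HM/\eta$ in (R). Set
$$N=11n(H+1),\qquad b=2N,\qquad \xi=12H^2\eta.$$

**Theorem 5.1 (Representation).** In any MDP, let $u\in\mathcal U$, let $\pi$ be admissible or $\star$, and let $h\le H+1$. There are finitely many Markov policies $\sigma^i$ and polynomials $u_i(z)=\sum_{j\le N}w_{ij}(b^{-4}z)^j/j!$ such that
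$$\sup_{s,y,a}\Big|Q_h^{\pi,u}(s,y,a)-\sum_i\mathbb E\,u_i\big(y+Z_h^{\sigma^i}(s,a)\big)\Big|\le\xi,\qquad\sum_i\|w_i\|_\infty\le b^N.$$

The policies and polynomials do not depend on $(s,y,a)$. The next lemma bounds how many are needed.

**Lemma 5.2 (Linear span).** Under Assumption 4.1, the maps $(s,a)\mapsto(\mathbb E[Z_h^\sigma(s,a)^j])_{0\le j\le N}$, over all Markov $\sigma$, span a space of dimension at most $D(N+1)+1$.

These two results let us construct the augmented classes that earlier work assumes.

**Proposition 5.3 (Lifting).** Suppose Assumption 4.1 holds at order $N$ with $D\le2^n$. From $\mathcal Z$ alone one can define finite classes $\mathcal F_h$ of admissible functions and $\mathcal G_h$ of $[0,1]$-valued functions continuous in $y$, with these properties.

- (a) Every $Q_h^{\pi,u}$ in Theorem 5.1 is within $4\xi$ of $\mathcal F_h$.
- (b) For $f\in\mathcal F_{h+1}$ and an admissible rule $\pi$, the backup $\mathcal P_h[f(\cdot,\cdot,\pi)]$ is within $5\xi$ of $\mathcal G_h$.
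- (c) All log-cardinalities are $O(D^2N^2(D+N)\log N)$.

The proofs are in Appendices A and B.

## 6 Model-Free Algorithm `Lift-DisRL`

For $f\in\mathcal F_h$, let $\pi_f$ round $y$ without bias to an adjacent multiple of $1/M$ and act greedily for $f$ there. In (G) no rounding occurs. These rules are admissible. Let $\Pi$ be the finite set of policies that use one such rule at each step.

Let $F$ be the largest cardinality in Proposition 5.3, and put
$$\gamma=8\xi,\qquad\Lambda=\log(2KHF^4/\delta),\qquad\beta=2K\gamma^2+16\Lambda.$$

**Test.** Take $f\in\mathcal F_h$, $f'\in\mathcal F_{h+1}$, a step-$(h+1)$ rule $\pi'$ from $\Pi$ (vacuous if $h=H$), and $g\in\mathcal G_h$. For every $(s,a)$, fix a point $y(s,a)\in\mathcal Y_h$ maximizing $|f-g|(s,\cdot,a)$. If episode $i$ has the transition $(s,a,r,s')$ at step $h$, set $y=y(s,a)$ and
$$Y_i=f'(s',y+r,\pi'),\qquad X_i=(f(s,y,a)-Y_i)^2-(g(s,y,a)-Y_i)^2.$$
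The triple $(f,f',\pi')$ is *accepted* in episode $k$ if $\sum_{i<k}X_i\le\beta$ for every $g$.

**Confidence sets.** For $\pi\in\Pi$, a law $\mu$ on $\mathcal Y_{H+1}$ belongs to $\mathcal C_{k,\pi}$ if the following holds. For every $u\in\mathcal U$ there are $f_h\in\mathcal F_h$ such that all triples $(f_h,f_{h+1},\pi_{h+1})$ are accepted and
$$\|f_{H+1}-u\|_\infty\le4\xi,\qquad|\mu(u)-f_1(s_1,0,\pi_1)|\le4\xi.$$
This set is closed, and therefore compact.

> **Algorithm 1: `Lift-DisRL`.** For $k=1,\dots,K$:
>
> 1. Compute the sets $\mathcal C_{k,\pi}$. If one is empty, play any policy in this episode.
> 2. Choose a distribution $p_k$ on $\Pi$ and laws $\mu_{k,\pi}\in\mathcal C_{k,\pi}$ maximizing $\rho\big(\sum_\pi p_k(\pi)\mu_{k,\pi}\big)$.
> 3. Execute the policy $\pi^k$ that draws $\pi\sim p_k$ and follows it.

**Theoretical Guarantees.**

**Theorem 6.1.** Suppose Assumption 4.1 holds at order $N$ with $D\le2^n$. With probability at least $1-\delta$,
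$$\operatorname{Regret}(K)\le\widetilde O\Big(LH\sqrt{C\big(C+D^2N^2(D+N)\big)K}+LH^3\sqrt C\,\eta K\Big)+\frac{2LHK}{M}\mathbf 1_{(\mathrm R)}.$$
In particular, suppose the assumption holds at every order with the same $D$.

- In (G), taking $\eta=1/K$ and $n=M+\lceil\log_2(DK)\rceil$ gives
$$\operatorname{Regret}(K)=\widetilde O\Big(LH^2DM\sqrt{C(D+HM)K}+LHC\sqrt K\Big).$$
- In (R), taking $\eta=K^{-1/8}$, $M=H\lceil K^{1/8}\rceil$ and $n=\lceil9HM/\eta+\log_2D\rceil$ gives
$$\operatorname{Regret}(K)=\widetilde O\big(L\operatorname{poly}(H,C,D)K^{7/8}\big).$$

For classes that can distinguish actions everywhere, the assumption already controls exploration.

**Corollary 6.2.** Suppose also that for each $2\le h\le H$, one member of $\mathcal Z_h$ gives two actions different means at every state. Then $C\le2D|\mathcal A|$.

The proofs are in Appendix C.

## 7 The Exponential Weight Is Necessary

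The bounds in [1] use metric entropy only at scale $1/K$, whereas we use all scales. Without augmentation, some control at exponentially small scales is unavoidable.

**Theorem 7.1.** Let $\ell\ge20$ be a multiple of 4, let $H=5$ and $M=5(\ell+2)$, and let $\rho=\operatorname{CVaR}_{1/2}$. For every $K$ there is a family of two-action MDPs in case (G) with $C\le3$ and common reward laws. There is also one class $\mathcal Z$ that is exactly distributionally complete for Markov policies in all of them, such that:

- (a) Each $\mathcal Z_h$ has total-variation covering number at most $e/\epsilon$ for $2^{1-\ell}\le\epsilon\le1$. Assumption 4.1 holds with $D=1$ at every order below $\ell$.
- (b) Every algorithm has expected regret at least $K/M^3$ on some member of the family.
- (c) For some $u\in\mathcal U$, any sum $\sum_i\mathbb E\,u_i(y+Z_3^{\sigma^i})$ within $M^{-3}$ of $Q_3^{\star,u}$ has $\sum_i\|u_i\|_\infty\ge2^\ell/M^3$.

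At this horizon and accuracy, Theorem 5.1 gives weight $\exp(O(M\log M))$. Its exponent is therefore optimal up to a logarithm. The proof is in Appendix D.

## 8 Conclusion

A risk-sensitive policy must track the accumulated reward, but a parametric, Markov-complete function class need not. The augmented class can be derived from it. Like the general algorithms of [1], ours is not computationally efficient. We do not claim that the polynomial factors or the exponent $7/8$ are optimal.

## Appendix A: Proof of Theorem 5.1

Work in the ring $\mathcal R=\mathbb R[\theta]/(\theta^{N+1})$, with the submultiplicative norm $\|\alpha\|=\sum_j|\alpha_j|$ and the pairing $\langle w,\alpha\rangle=\sum_jw_j\alpha_j$. Put
$$\chi_y=\sum_{j\le N}\frac{(b^{-4}y\theta)^j}{j!}.$$
Then $\chi_{y+r}=\chi_y\chi_r$, and $\|\chi_y\|\le2$ for $y\in[0,1]$.

Identify a map $Z$ with its *moment map* $G(s,a)=\mathbb E\chi_{Z(s,a)}$, and write $G_h^\sigma$ for that of $Z_h^\sigma$. Define $[G,w](s,y,a)=\langle w,\chi_yG(s,a)\rangle$. These are the summands in Theorem 5.1. For a Markov rule $\sigma$,
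$$\mathcal P_h\big([G,w](\cdot,\cdot,\sigma)\big)=[T_h^\sigma G,w].\tag{1}$$
An *expansion* is a finite sum $\sum_i[G_i,w_i]$. Its *weight* is $\sum_i\|w_i\|_\infty$.

Call $v:\mathcal Y_h\to[-1,1]$ *regular* if we are in (G), or if $v$ is $3HM$-Lipschitz. Every $u\in\mathcal U$ is regular. So is $f(s,\cdot,\pi)-f(s,\cdot,a_0)$, when $f$ is admissible and $\pi$ is admissible or $\star$.

**Lemma A.1 (Approximation).** Every regular $v$ is within $\eta$ of a polynomial $\sum_{k\le n}v_k(b^{-4}y)^k/k!$ with $|v_k|\le2b^{5n}$.

*Proof.* In (G), extend $v$ by zero to the whole grid and interpolate with degree $d=M$. In (R), extend it constantly to $[0,1]$ and take $d=n$. Jackson's theorem [18] approximates a $\lambda$-Lipschitz function on $[0,1]$ within $3\lambda/n$ by a polynomial of degree $n$. Here that error is at most $\eta$.

In both cases the polynomial is bounded by 2 at $0,1/d,\dots,1$. By Lagrange's formula, its monomial coefficients are at most
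$$2\sum_{i=0}^d\frac{(2d)^d}{i!(d-i)!}=\frac{2(4d)^d}{d!}$$
in absolute value. Multiply by $b^{4k}k!$ and use $k\le d\le n$ and $4d\le b$. ∎

**Lemma A.2 (Division).** Let $|\alpha_j|\le b^{-4j}/j!$ for all $j$, and let $\|\alpha\|\ge b^{-3N}$. For every regular $v$ there is $w$ with
$$\|w\|_\infty\le4b^{7n}/\|\alpha\|,\qquad\sup_{y\in\mathcal Y_h}|\langle w,\chi_y\alpha\rangle-v(y)|\le2\eta.$$

*Proof.* We first prove a product inequality of Gelfond–Mahler type:
$$\|p\|\,\|q\|\le b^{\deg p}\|pq\|\qquad\text{whenever }\deg p+\deg q\le N.\tag{2}$$
Let $q$ be a complex polynomial of degree below $N$, and let $q'=(\theta-\zeta)q$ with $|\zeta|\le1$. Then $q_j=\sum_{i>j}\zeta^{i-j-1}q'_i$, so $\|q\|\le N\|q'\|$. Hence $\|\theta-\zeta\|\,\|q\|\le b\|q'\|$. Reversing coefficients gives the same inequality for $|\zeta|>1$. Applying it to each linear factor of $p$ proves (2).

Split $\alpha=\alpha'+\alpha''$, where $\alpha'$ holds the terms of degree at most $N-2n$. Since $N\ge22n$,
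$$\|\alpha''\|\le b^{-4(N-2n)}\le\tfrac14b^{-2n}\|\alpha\|.$$
For $\deg p\le2n$, the product $p\alpha'$ is not truncated. So (2) gives
$$\|p\alpha\|\ge\|p\|\big(b^{-2n}\|\alpha\|-2\|\alpha''\|\big)\ge\tfrac12b^{-2n}\|p\|\,\|\alpha\|.$$

Take $v_k$ from Lemma A.1. On the subspace $\{p\alpha:\deg p\le2n\}$, the functional $p\alpha\mapsto\sum_{k\le n}p_kv_k$ is well defined and has norm at most $4b^{7n}/\|\alpha\|$. Extend it to a functional $w$ on $\mathcal R$ by Hahn–Banach. Then
$$\langle w,\chi_y\alpha\rangle=\sum_{k\le N}\frac{(b^{-4}y)^k}{k!}\langle w,\theta^k\alpha\rangle.$$
The terms with $k\le n$ form the polynomial of Lemma A.1. Those with $n<k\le2n$ vanish. The rest total at most $4b^{7n}b^{-4(2n+1)}\le b^{-n}\le\eta$. ∎

**Lemma A.3 (Markov simulation of a backup).** Let $f=\sum_i[G_i,w_i]$ have weight $W\le b^{2N}$, where the $G_i$ are moment maps of laws on $[0,1]$. There is a set $S_f\subseteq\mathcal S$ with these properties.

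1. For $s\notin S_f$ and all $y,a$, we have $|f(s,y,a)-f(s,y,a_0)|\le4\eta$.
2. Suppose $v(s,\cdot)$ is regular for every $s$. Then there is $\tilde v$ within $2\eta$ of $\mathbf 1_{S_f}v$ such that $\mathcal P_h[f(\cdot,\cdot,a_0)+\tilde v]$ is an expansion of weight at most $b^{11n}W$. Its maps have the form $T_h^\sigma G_i$ with $\sigma$ Markov.

*Proof.* Discard terms with $w_i=0$. Choose $a_i(s)$ to maximize the norm of $\alpha_i(s)=G_i(s,a_i(s))-G_i(s,a_0)$. Define
$$\Gamma_i(s)=\|w_i\|_\infty\|\alpha_i(s)\|\,\mathbf 1\{\|\alpha_i(s)\|\ge b^{-3N}\},\qquad\Gamma=\sum_i\Gamma_i,\qquad S_f=\{\Gamma\ge\eta\}.$$
The difference in part 1 is at most $2\Gamma(s)+2Wb^{-3N}\le4\eta$.

For $s\in S_f$ with $\Gamma_i(s)>0$, let $w^{i,s}$ be given by Lemma A.2 for $\alpha_i(s)$ and $v(s,\cdot)$. Set $\tilde v=0$ off $S_f$, and on $S_f$ set
$$\tilde v(s,y)=\sum_i\frac{\Gamma_i(s)}{\Gamma(s)}\langle w^{i,s},\chi_y\alpha_i(s)\rangle.$$
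This is a convex combination, so it is within $2\eta$ of $v$ on $S_f$. With $\mathbf e_j$ the coordinate vectors, we can write
$$\tilde v(s,y)=\sum_{i,j}c_{ij}(s)\langle\mathbf e_j,\chi_y\alpha_i(s)\rangle,\qquad|c_{ij}(s)|\le\frac{4b^{7n}\|w_i\|_\infty}{\eta}\le\kappa_i:=b^{9n}\|w_i\|_\infty.$$

The coefficients $c_{ij}$ do not depend on $y$. Let the Markov rule $\sigma_{ij}^\pm$ play $a_i(s)$ with probability $\frac12(1\pm c_{ij}(s)/\kappa_i)$, and $a_0$ otherwise. Then
$$G_i(s,\sigma_{ij}^+)-G_i(s,\sigma_{ij}^-)=c_{ij}(s)\alpha_i(s)/\kappa_i.$$
By (1), the required backup equals
$$\sum_i[T_h^{a_0}G_i,w_i]+\sum_{i,j}\Big([T_h^{\sigma_{ij}^+}G_i,\kappa_i\mathbf e_j]-[T_h^{\sigma_{ij}^-}G_i,\kappa_i\mathbf e_j]\Big).$$
Its weight is at most $(1+2(N+1)b^{9n})W\le b^{11n}W$. ∎

*Proof of Theorem 5.1.* We construct admissible functions $\tilde Q_h$ and expansions $f_h$ backwards, so that
$$\|f_h-\tilde Q_h\|_\infty\le2\eta(H+2-h),\qquad\operatorname{weight}(f_h)\le b^{11n(H+2-h)}\le b^N.$$
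Start with $\tilde Q_{H+1}=u$ and the polynomial $f_{H+1}$ from Lemma A.1.

Given step $h+1$, let $S=S_{f_{h+1}}$ and $v=\tilde Q_{h+1}(\cdot,\cdot,\pi_{h+1})-\tilde Q_{h+1}(\cdot,\cdot,a_0)$. With $\tilde v$ from Lemma A.3, put
$$\tilde Q_h=\mathcal P_h[\tilde Q_{h+1}(\cdot,\cdot,a_0)+\mathbf 1_Sv],\qquad f_h=\mathcal P_h[f_{h+1}(\cdot,\cdot,a_0)+\tilde v].$$
The first recursion follows $\pi$ on $S$ and plays $a_0$ elsewhere. As $S$ does not depend on $y$, the argument of Section 5 shows that $\tilde Q_h$ is admissible. Lemma A.3 gives both inductive bounds. It also shows that every map in $f_h$ is $G_h^\sigma$ for a Markov policy $\sigma$.

Off $S$ we have $|v|\le4\eta+4H\eta\le8H\eta$. Hence
$$\|\tilde Q_h-Q_h^{\pi,u}\|_\infty\le\|\tilde Q_{h+1}-Q_{h+1}^{\pi,u}\|_\infty+8H\eta.$$
It follows that $\|f_h-Q_h^{\pi,u}\|_\infty\le8H^2\eta+2(H+1)\eta\le\xi$. ∎

## Appendix B: Construction of the Augmented Classes

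*Proof of Lemma 5.2.* Completeness implies $G_h^\sigma\in\mathcal Z_h$ for every Markov $\sigma$.

**A generic policy.** Fix $(t,s')$ and consider the gaps $G_t^\sigma(s',a)-G_t^\sigma(s',a_0)$ over all $\sigma$ and $a$. Unless they all vanish, let $k$ be the lowest degree occurring in any of them, and let $a_t(s')$ be an action for which it occurs.

For that action, the coefficient of $\theta^k$ is continuous in $\sigma$ in the product topology, by dominated convergence. It is polynomial along every segment of policies and is not identically zero. So it is nonzero on an open dense set.

The policy space is compact and metrizable, and there are countably many pairs $(t,s')$. By Baire's theorem, one policy $\sigma^\circ$ lies in all these sets. Its gap $\alpha_t(s')$ for the action $a_t(s')$ is $\theta^k$ times a unit of $\mathcal R$. Hence $\alpha_t(s')$ divides every gap of every Markov policy at $(t,s')$.

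**Single deviations.** Let $\mathcal L$ be the real span of $G_h^\sigma-G_h^{\sigma^\circ}$, over policies $\sigma$ that differ from $\sigma^\circ$ at one pair $(t,s')$. We claim that $\dim\mathcal L\le D$.

Otherwise, take $\sigma^1,\dots,\sigma^{D+1}$ with independent differences. On the simplex $\{x\ge0,\ \sum x_i\le1\}$, consider the polynomial map
$$x\mapsto G_h^{\sigma^\circ+\sum_ix_i(\sigma^i-\sigma^\circ)}.$$
It is affine along each axis, so its partial derivatives at zero are those differences. Project onto $D+1$ coordinates $(s,a,j)$ on which they remain independent. The Jacobian determinant is nonzero at zero, and hence at some interior point. The projected image then contains a cube in $\mathbb R^{D+1}$. This contradicts the covering bound as $\epsilon\to0$.

**Arbitrary policies.** Put
$$B_{t,s'}(s,a)=\mathbb E^{\sigma^\circ}\big[\chi_{r_h+\dots+r_{t-1}}\mathbf 1\{s_t=s'\}\mid s_h=s,a_h=a\big].$$
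Telescoping gives, for every Markov $\sigma$,
$$G_h^\sigma-G_h^{\sigma^\circ}=\sum_{t>h}\sum_{s'}B_{t,s'}\big(G_t^\sigma(s',\sigma_t)-G_t^\sigma(s',\sigma_t^\circ)\big).$$
Each nonzero summand is an $\mathcal R$-multiple of $B_{t,s'}\alpha_t(s')$. That map lies in $\mathcal L$, because it is the difference between the single deviations to $a_t(s')$ and to $a_0$.

So each summand lies in $\sum_{j\le N}\theta^j\mathcal L$. This space has dimension at most $D(N+1)$ and is therefore closed under pointwise limits. Adding $G_h^{\sigma^\circ}$ proves the lemma. ∎

*Proof of Proposition 5.3.* We use barycentric spanners [16]. A bounded set spanning a $k$-dimensional space contains $k$ elements that express every other element with coefficients in $[-2,2]$. (Choose a basis whose absolute determinant is at least half the supremum.) An expansion over such a set can thus be rewritten with $k$ terms, increasing its weight by a factor of at most $2k$.

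Let $\mathcal E_h(k,W)$ be the expansions with at most $k$ maps from $\mathcal Z_h$ and weight at most $W$. Put $m=(D+1)(N+1)$. Since $D\le2^n$, we have $2m\le b^N$. Define
$$\mathcal E_h^1=\mathcal E_h(m,b^{2N}),\qquad\mathcal E_h^2=\mathcal E_h(m(D+1),b^{4N}).$$

To cover $\mathcal E_h(k,W)$, approximate each map within $\xi/(8W)$ by a net inside $\mathcal Z_h$. Round each coordinate of each $w_i$ towards zero with mesh $\xi/(8k)$. This gives a $\xi$-net. For both classes above, its log-size is $O(k(D+N)N\log N)$, which is the bound in (c).

Let $\mathcal G_h$ be the net of $\mathcal E_h^2$, clipped to $[0,1]$. For $\mathcal F_h$, consider the admissible functions within $\xi$ of $\mathcal E_h^1$. Each is within $2\xi$ of a net point. Keep one such function per net point, whenever one exists. The resulting class $\mathcal F_h$ is a $4\xi$-net of these functions.

(a) Theorem 5.1, Lemma 5.2 and a spanner put $Q_h^{\pi,u}$ within $\xi$ of $\mathcal E_h^1$. It is admissible, so it is within $4\xi$ of $\mathcal F_h$.

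(b) Let $f\in\mathcal F_{h+1}$ be within $\xi$ of $f'=\sum_{i\le m}[G_i,w_i]\in\mathcal E_{h+1}^1$. Apply Lemma A.3 to $f'$ and $v=f(\cdot,\cdot,\pi)-f(\cdot,\cdot,a_0)$. Off $S_{f'}$ we have $|v|\le4\eta+2\xi$. Therefore
$$\|f(\cdot,\cdot,\pi)-f'(\cdot,\cdot,a_0)-\tilde v\|_\infty\le3\xi+6\eta\le4\xi.$$

For each $i$, the set $\{T_h^\sigma G_i\}_\sigma$ is a convex subset of $\mathcal Z_h$. The covering bound prevents it from containing a $(D+1)$-dimensional simplex, so its span has dimension at most $D+1$. Using a spanner for each $i$, we can write $\mathcal P_h[f'(\cdot,\cdot,a_0)+\tilde v]$ with $m(D+1)$ terms and weight at most $2(D+1)b^{11n+2N}\le b^{4N}$. It therefore lies in $\mathcal E_h^2$. Passing to the net adds $\xi$, and clipping adds nothing. ∎

## Appendix C: Proofs for Section 6

Let $d_{i,h}$ be the law of $(s_h,a_h)$ under $\pi^i$. For a triple $(f,f',\pi')$, write
$$q=\mathcal P_h[f'(\cdot,\cdot,\pi')],\qquad\operatorname{err}(s,a)=\sup_y|f-q|(s,y,a).$$

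**Lemma C.1 (Concentration).** With probability at least $1-\delta$, the following hold for all episodes $k$, steps and triples.

1. If $\|f-q\|_\infty\le\gamma$, the triple is accepted.
2. If the triple is accepted, then $\sum_{i<k}d_{i,h}(\operatorname{err}^2)\le17\beta$.

*Proof.* Fix $g$. Let $\Delta(s,a)=\max_y|f-g|(s,y,a)$ and $V=\sum_{i<k}d_{i,h}(\Delta^2)$. Then $|X_i|\le1$ and $X_i^2\le4\Delta^2$.

Let $\mathbb E_i$ condition on the earlier episodes. Freedman's inequality says that for $0<\lambda\le1/2$, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_{i<k}(X_i-\mathbb E_iX_i)\Big|\le\lambda\sum_{i<k}\mathbb E_iX_i^2+\Lambda/\lambda.$$
Take $\lambda=1/16$. By a union bound, all these deviations are at most $V/4+16\Lambda$.

Given $(s,a)$, the mean of $X_i$ is $(f-q)^2-(g-q)^2$, evaluated at $y(s,a)$. If $\|f-q\|_\infty\le\gamma$, this is at most $2\gamma\Delta-\Delta^2\le2\gamma^2-\Delta^2/2$. Hence $\sum_{i<k}X_i\le\beta$, which proves part 1.

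For part 2, Proposition 5.3(b) provides $g$ within $\gamma$ of $q$. The conditional mean is then at least $\Delta^2/2-2\gamma^2$. Acceptance gives $V/4-\beta\le\beta$. Since $\operatorname{err}^2\le2\Delta^2+2\gamma^2$, the claim follows. ∎

**Lemma C.2 (Elliptical potential).** On this event,
$$\sum_k\sum_\pi p_k(\pi)\operatorname{dist}(\mu_{k,\pi},\mu^\pi)\le8\xi K+H\sqrt{2CK(C+17\beta)\log(K+1)}.$$

*Proof.* Fix $k$ and $\pi$. Choose $u$ attaining the distance, and take the functions $f_h$ from the definition of $\mathcal C_{k,\pi}$. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. Telescoping along $\pi$ gives
$$\operatorname{dist}(\mu_{k,\pi},\mu^\pi)\le8\xi+\sum_hd_h^\pi(\operatorname{err}_h).$$

Fix $h$, omit pairs with $c_h=0$, and put $A_k=c_h+\sum_{i<k}d_{i,h}$. We have $d_h^\pi\le c_h$ and $\operatorname{err}_h\le1$. Cauchy–Schwarz and Lemma C.1 give
$$d_h^\pi(\operatorname{err}_h)^2\le(C+17\beta)\sum_{s,a}\frac{c_h\,d_h^\pi}{A_k}.$$
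Averaging the right side over $\pi\sim p_k$ replaces $d_h^\pi$ by $d_{k,h}$. Since $d_{k,h}\le c_h\le A_k$, we have pointwise
$$\sum_k\frac{d_{k,h}}{A_k}\le2\sum_k\log\frac{A_{k+1}}{A_k}\le2\log(K+1).$$
Cauchy–Schwarz over $(k,\pi)$ and a sum over $h$ finish the proof. ∎

*Proof of Theorem 6.1.* For $u\in\mathcal U$, choose $f_h\in\mathcal F_h$ within $4\xi$ of $Q_h^{\star,u}$. In (R), $Q_h^{\star,u}$ is 1-Lipschitz in $y$. So the policy $(\pi_{f_h})_h$ is $\epsilon_0$-optimal for $u$, where
$$\epsilon_0=8H\xi+\frac{2H}{M}\mathbf 1_{(\mathrm R)}.$$

Fix any history-dependent comparator $\pi^*$. The set $\mathcal U$ is convex and compact. By the minimax theorem, one distribution $p$ on $\Pi$ satisfies $\sum_\pi p(\pi)\mu^\pi(u)\ge\mu^{\pi^*}(u)-\epsilon_0$ for all $u$. Applying this also to $1-u$ gives
$$\operatorname{dist}\Big(\sum_\pi p(\pi)\mu^\pi,\ \mu^{\pi^*}\Big)\le\epsilon_0.$$

For $\pi\in\Pi$ and $u\in\mathcal U$, the $4\xi$-approximations of $Q_h^{\pi,u}$ have Bellman residuals at most $\gamma$. By Lemma C.1 they are accepted, so $\mu^\pi\in\mathcal C_{k,\pi}$ for every $k$. Optimism now gives
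$$\operatorname{Regret}(K)\le LK\epsilon_0+L\sum_k\sum_\pi p_k(\pi)\operatorname{dist}(\mu_{k,\pi},\mu^\pi).$$
Lemma C.2 and Proposition 5.3(c) give the general bound. The two special cases follow from $N=\widetilde O(HM)$ and $N=\widetilde O(H^3K^{1/4})$, respectively. ∎

*Proof of Corollary 6.2.* Let $G\in\mathcal Z_{h+1}$ be the given member. As in Appendix B, $\{T_h^\sigma G\}_\sigma$ has affine dimension at most $D$. Switching between the two actions at one state $s'$ changes the mean of $T_h^\sigma G$ by a nonzero multiple of $(s,a)\mapsto\mathbb P_h(s'|s,a)$.

The transition matrix therefore has rank at most $D$, and the laws of $s_{h+1}$ span at most $D$ dimensions. By a spanner, all these laws are dominated by twice the sum of at most $D$ of them. Hence $\sum_{s,a}c_{h+1}(s,a)\le2D|\mathcal A|$. At the first step the sum is $|\mathcal A|$. ∎

## Appendix D: Proof of Theorem 7.1

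We count rewards in units of $1/M$. Let $p_j=\binom\ell j2^{-\ell}$, $c=p_{\ell/2+1}$ and $x=2\ell+1$. Instances are indexed by $\omega\in\{0,1\}^{2K}$.

1. With probability $1/2$, the process enters a safe chain with total reward $x$. Otherwise it enters a uniformly random context $j\le2K$.
2. In context $j$, action $a$ leads to the state $z=a\oplus\omega_j$.
3. State $z$ pays $Y\sim\operatorname{Bin}(\ell,1/2)$ conditioned on having parity $z$. Both states lead to one common state.
4. There, action 0 pays $1,\ell,\ell+2$ with probabilities $\frac12,\frac14,\frac14$. Action 1 pays $0,1,\ell+1$ with probabilities $\frac c4,\frac12-\frac c4,\frac12$.
5. The last step pays an independent $X\sim\operatorname{Bin}(\ell,1/2)$.

Actions have no other effect, and all other rewards are zero. A state at a step where it cannot occur leads to a rewardless sink. Summing $c_h$ at each step gives $C\le3$.

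Let $\mathcal Z_h$ consist of the return maps of all Markov policies in all instances. Only the step-2 kernel depends on $\omega$, and the members of $\mathcal Z_3$ do not. Hence the class is complete in every instance.

**(a)** The generating functions of $Y+X$ under the two parities differ by
$$2\Big(\frac{1-t}2\Big)^\ell\Big(\frac{1+t}2\Big)^\ell=2\cdot4^{-\ell}(1-t^2)^\ell.$$
So the two laws have total variation distance $2^{-\ell}$, and their moments agree below order $\ell$.

Replacing $Y$ by an unconditioned binomial therefore moves each member of $\mathcal Z_h$ by at most $2^{-\ell}$ and preserves those moments. The resulting maps depend only on the probability of action 1 at step 4, and are 1-Lipschitz in it. This proves (a).

**(b)** The value $x$ is always a median of the return $Z$, since it carries mass at least $1/2$. With $u(t)=\min(t,x)$, it follows that
$$\operatorname{CVaR}_{1/2}(Z)=x-2\,\mathbb E(x-Z)_+=\mathbb E[u(Z)\mid\text{a context is entered}].$$

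On integers, $2u(t)-u(t-1)-u(t+1)=\mathbf 1\{t=x\}$. Also $y+X+1\le x$ for $y\le\ell$. So at step 4 with accumulated reward $y\le\ell$, the advantage of action 1 over action 0 is $(p_y-c)/4$. This is positive only at $y=\ell/2$, where it equals $p_{\ell/2}/(2(\ell+2))$.

That value of $y$ has probability $2p_{\ell/2}$ if $z=0$, and probability zero if $z=1$. The values of always playing action 0 differ between the parities by at most $x2^{-\ell}$. Since $p_{\ell/2}^2\ge1/(2\ell)$, the optimal value at $z=0$ exceeds that at $z=1$ by at least
$$\frac1{2\ell(\ell+2)}-(2\ell+1)2^{-\ell}\ge\frac1{4\ell^2}.$$
After rescaling by $1/M$, this gap is at least $6/M^3$.

Draw $\omega$ uniformly. In each episode, at least half the contexts are unvisited, and their bits are still uniform given the past. Conditional on entering a context, the learner reaches $z=1$ with probability at least $1/4$. Its expected regret is therefore at least $K/M^3$.

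**(c)** Rescale $u$ to $[0,1]$, so that $u\in\mathcal U$. A function within $M^{-3}$ of $Q_3^{\star,u}$ differs by at least $4/M^3$ between the two parity states at $y=0$. By (a), each Markov term differs by at most $2^{1-\ell}\|u_i\|_\infty$. Summing over $i$ proves the claim. ∎
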